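# Nonexistence of Exact Penalty Parameters in Minimum-Energy Control and Failure of the Minimizing Sard Property in Class $C^r$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the problem of steering a control-affine system to a target with least energy has an exact penalty parameter for almost every target. For every finite $r\ge 2$ we construct a driftless, bracket-generating system of class $C^r$, with five controls and in a dimension that grows with $r$, for which the answer is negative. On a set of targets of positive measure, the dual function never attains the optimal value and every optimal control is strictly abnormal. Thus the analogue of the minimizing Sard conjecture is false in each class $C^r$. The conjecture itself, which concerns $C^\infty$ systems, is not settled here. We also give a $C^\infty$ system with drift, not bracket-generating and with two terminal constraints, for which exact penalization fails at almost every target in a rectangle. With a single terminal constraint this cannot happen.

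**Key words:** Penalty function method, exact penalty parameter, duality, calmness, optimal control, abnormal minimizer, Sard property.

**Mathematical Subject Classification:** 49M30; 49N15; 49K15; 53C17; 90C26.

## 1 Introduction

In a sequential penalty method, the constraint violation is multiplied by a parameter $d$ and added to the cost, and $d$ is raised until a minimizer becomes feasible. Burachik and Kaya [4] studied this process through the associated dual function. They showed that exact penalty parameters exist precisely when the dual problem has a solution, and they characterized convergence of the minimizers as $d$ approaches the penalty threshold from below. Their convergence result presupposes that the threshold is finite.

One would like to know that this assumption is typically satisfied. For inequality constraints, Clarke [7] proved that almost every right-hand side gives a calm problem, and calmness is equivalent to exact penalization [6]. For $C^\infty$ equality constraints in finite dimensions, Sard's theorem serves the same purpose.

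Penalty methods are also used in optimal control [8]. In particular, the least exact penalty parameter for a double integrator problem was recently computed in [5]. Here the constraints are equalities on an infinite-dimensional space, where Sard's theorem fails [10, 11]. This raises the question of whether minimum-energy problems for nonlinear systems have an exact penalty parameter for almost every target.

For $C^\infty$ driftless systems that are bracket-generating, this is a well-known question in another form. The *minimizing Sard conjecture* asserts that the targets reached by abnormal optimal controls form a null set [2]. Rifford [14] proved that it holds if and only if the optimal value is pointwise Lipschitz from below almost everywhere. He also proved it under a bound on the Goh rank of the minimizers. The optimal value is known to be smooth on an open dense set [1, 15], and related results hold for systems with drift [3]. These results leave room for an exceptional set of positive measure.

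The main aim of this paper is to show that such a set does occur in every finite smoothness class (Theorem 2). Our system has five pointwise independent vector fields. Four are real analytic and the fifth is of class $C^r$. The system is controllable and its optimal value is locally Hölder continuous. Nevertheless, for a proportion of the targets in a box as close to one as we wish, no exact penalty parameter exists and no optimal control has a Lagrange multiplier. To our knowledge, no such example was available. The dimension grows with $r$, and the construction does not give a $C^\infty$ bracket-generating system.

A second aim is to show that $C^\infty$ regularity alone does not help. Theorem 1 gives a smooth system with drift, without the bracket condition, for which exactness fails at almost every target in a rectangle.

The use of binary digits to fill a set of positive measure with critical values goes back to Whitney [16] and Kupka [10]. The idea of sending everything else into a one-dimensional tree is found in Kaufman [9]. A coordinate that records deviations with a fixed sign underlies Montgomery's abnormal minimizer [12]. What we add is a switch, driven by such a coordinate, which disables the later digits as soon as energy is saved. We also add a volume estimate showing that Lie brackets cannot make up for the lost digits.

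Section 2 fixes the notation. Section 3 states the results and proves the two simpler ones. Section 4 constructs the driftless system, Section 5 analyses its shortest paths, and Section 6 concludes.

## 2 Preliminaries

Consider a system
$$\dot\xi=X_0(s,\xi)+\sum_i u_i(s)X_i(\xi),\qquad s\in[0,1],$$
with $C^2$ data, a fixed initial point and controls $u\in L^2$. We assume that trajectories exist on $[0,1]$ and remain bounded on bounded sets of controls. Let $E(u)$ consist of the constrained components of $\xi(1)$. The problem is
$$(P_b)\qquad \text{minimize } f_0(u):=\int_0^1|u|^2\,ds\quad\text{subject to}\quad f^+(u):=|E(u)-b|=0 .$$
The map $E$ is $C^1$ and sequentially weakly continuous, so $(P_b)$ has a solution whenever $b$ is reachable. Denote the optimal value by $\overline M(b)$ and the dual function by
$$H_b(d):=\min_u\,[f_0(u)+d\,f^+(u)],\qquad d\ge0 .$$

As in [4], $d$ is an *exact penalty parameter* (EPP) if the minimizers in this formula are exactly the solutions of $(P_b)$. For reachable $b$, an EPP exists if and only if $H_b(d)=\overline M(b)$ for some $d$, in which case every larger parameter is exact. This equality can be written as the calmness condition
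$$\overline M(b')\ge \overline M(b)-d\,|b'-b|\qquad\text{for all } b'. \tag{1}$$

An optimal control $u$ is *normal* if $u=DE(u)^*\lambda$ for some vector $\lambda$. In that case $u_i(s)=\langle\lambda(s),X_i(\xi(s))\rangle$ for an adjoint trajectory $\lambda(\cdot)$, so $u$ is continuous. An optimal control that is not normal is *strictly abnormal*. By the multiplier rule, it is a critical point of $E$.

For a driftless system, the *length* of a trajectory is $\int|u|\,ds$. Trajectories may be reparametrized freely, optimal controls have constant norm, and $\overline M(b)$ is the square of the least length.

We shall use the filiform group $\mathbb G$. Its Lie algebra has a basis $E_1,\dots,E_m$ whose only nontrivial brackets are $[E_1,E_i]=E_{i+1}$ for $2\le i<m$. In exponential coordinates $\mathbb G=\mathbb R^m$, and Lebesgue measure is invariant under translations. The product is polynomial, with $y\cdot y'=y+y'+O(|y||y'|)$ on bounded sets.

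Let $Y_1,Y_2$ be the left-invariant fields determined by $E_1,E_2$. Let $B(\ell)$ be the open set of points reached from $0$ along these fields with length less than $\ell$. Then $B(\ell)\cdot B(\ell')\subset B(\ell+\ell')$. By homogeneity and the ball-box theorem [13],
$$\operatorname{vol}B(\ell)=C\,\ell^{\,1+m(m-1)/2},\qquad y\in B\big(C'|y|^{1/(m-1)}\big)\quad\text{for }0<|y|\le1 . \tag{2}$$

Finally, we fix two smooth functions.

- The function $\chi:\mathbb R\to[0,1]$ is positive exactly on $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.
- The function $\phi:\mathbb R\to[-1,1]$ is odd, vanishes on $[-\frac14,\frac14]$ and equals $1$ on $[\frac34,\infty)$.

## 3 Exact Penalty Parameters

We start with the case of a single constraint, where Clarke's monotonicity argument applies.

**Proposition 1** *If $E$ is scalar valued, then $(P_b)$ has an EPP for almost every reachable $b$.*

**Proof.** The map $\lambda\mapsto E(\lambda u)$ is continuous. Hence every value between $E(0)$ and $E(u)$ is reached with energy at most $f_0(u)$. So the reachable set is an interval, and $\overline M$ is monotone on each side of $E(0)$. It is therefore differentiable at almost every interior point $b$. At such a point, (1) holds for some $d$ and all $b'$ near $b$. Since $\overline M\ge0$, it holds for all $b'$ after $d$ is increased. $\square$

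Two constraints are enough to destroy this conclusion.

**Theorem 1** *There are a $C^\infty$ control-affine system on $\mathbb R^4$, with a time-dependent drift, one control and two constrained terminal components, and a nondegenerate rectangle in $\mathbb R^2$, with the following property. Every $b$ in the rectangle is reachable, and for almost every such $b$ the problem $(P_b)$ has no EPP. The same is true if $f^+$ is replaced by $(f^+)^\nu$ for any $\nu>0$.*

**Proof.** Let $k_0$ be large. For $k\ge k_0$ let $I_k=[1-\frac1k,1-\frac1{k+1}]$, let $J_k$ be its middle half, and let $\alpha_k=e^{-\sqrt k}$. Let $\varphi$ equal $\alpha_k\chi$, rescaled to $I_k$, on each $I_k$, and let it vanish elsewhere.

By rescaling two fixed smooth functions, choose $\beta_k\ge0$ supported in $J_k$ with integral $1$, and $\psi_k$ with values in $[0,1]$ such that $\psi_k(z)=1$ for $z\le\alpha_{k+1}^7$ and $\psi_k(z)=0$ for $z\ge\alpha_k^7$. Let $e_k$ alternate between the two basis vectors of $\mathbb R^2$. The system starts at the origin and is
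$$\dot x=u,\qquad \dot z=\big(x^2-\varphi(s)^2\big)^2,\qquad \dot y=\sum_{k\ge k_0}2^{-k/2}\beta_k(s)\,\phi(x/\alpha_k)\,\psi_k(z)\,e_k ,$$
with $E(u)=y(1)$. The function $\varphi$ is smooth. Each derivative of the $k$th summand is bounded by $2^{-k/2}e^{O(\sqrt k)}$, so the system is $C^\infty$. We may assume that $M_0:=\int\dot\varphi^2\le1$.

Suppose $x=\pm\varphi$, with an arbitrary choice of sign on each $I_k$. Then $z\equiv0$, the energy is $M_0$, and $y(1)=\sum\pm2^{-k/2}e_k$. These sums fill a rectangle. Conversely, $z(1)=0$ forces $x$ to have this form.

Now suppose $f_0(u)\le1$ and $z(1)>0$. Only finitely many $k$ have $\psi_k(z)\ne0$ somewhere on $J_k$. If there is none, then $y(1)=0$. Otherwise let $k$ be the last one, and take $i<k$. Since $z$ is nondecreasing, we have $z\le\alpha_{i+1}^7$ on $I_i$, and so $\psi_i(z)=1$ there.

Assume that $|x|\le\frac34\alpha_i$ somewhere on $J_i$. Because $|x(s)-x(s')|\le|s-s'|^{1/2}$, we get $|x|\le\frac78\alpha_i$ on a subinterval of $J_i$ of length $\alpha_i^2/64$. Then $z$ grows by a fixed multiple of $\alpha_i^6$, which is impossible for large $k_0$. Hence $\phi(x/\alpha_i)$ is identically $1$ or identically $-1$ on $J_i$, and
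$$y(1)\in\sum_{i<k}\pm2^{-i/2}e_i+\mathbb R\,e_k .$$
There are countably many such lines. Therefore $\overline M(b)=M_0$ for almost every $b$ in the rectangle.

Take an optimal control for such a $b$ and set it to zero from the beginning of $I_k$ onwards. This saves at least $\alpha_k^2=e^{-2\sqrt k}$ in energy and moves $y(1)$ by $O(2^{-k/2})$. For any fixed $d$ and $\nu$, the penalized cost is less than $M_0$ when $k$ is large. $\square$

In this example a small error in $y$ cannot be corrected cheaply. Under the bracket condition it can always be corrected, at a cost bounded by a power of the error. Our main result shows that exactness may still fail.

**Theorem 2** *Let $r\ge2$ be an integer, let $\delta\in(0,1)$, and let $n=16(r+2)^3+8$. There are pointwise linearly independent vector fields $X_1,\dots,X_5$ on $\mathbb R^n$, an initial point, a nondegenerate box $\mathcal B\subset\mathbb R^n$ and a compact set $\mathcal S\subset\mathcal B$ with $\operatorname{vol}\mathcal S\ge(1-\delta)\operatorname{vol}\mathcal B$, such that the following hold for the system $\dot\xi=\sum u_iX_i(\xi)$ with $E(u)=\xi(1)$.*

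*(a) The field $X_2$ is of class $C^r$, and of class $C^\infty$ off a hyperplane. The other four fields are real analytic. These four, their iterated brackets and $X_2$ span $\mathbb R^n$ at every point. The function $\overline M$ is finite and locally Hölder continuous.*

*(b) For each $b\in\mathcal S$ there is $c>0$ such that*
$$\overline M(b)-H_b(d)\ge c\,d^{-1/(r+1)}\qquad\text{for all large } d .$$
*In particular, $(P_b)$ has no EPP. Nor does it have one if $f^+$ is replaced by $(f^+)^\nu$ with $\nu\ge1/r$.*

*(c) For each $b\in\mathcal S$, every optimal control is strictly abnormal.*

**Corollary 1** *For this system and $b\in\mathcal S$, a sequential penalty method that solves its subproblems globally never produces a feasible control, whatever its update rule. Reducing the gap $\overline M(b)-H_b(d)$ to a small number $\eta$ requires $d\ge(c/\eta)^{r+1}$.*

**Proof.** A feasible minimizer would give $H_b(d)=\overline M(b)$. Both claims follow from Theorem 2(b), since $H_b$ is nondecreasing. $\square$

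## 4 Construction of the System

### 4.1 Parameters and vector fields

Put
$$a=r+2,\qquad m=16a^3+3,\qquad N=2m,\qquad \rho=(3/4)^{1/(a^3m)} .$$
For $k\ge k_0$ define
$$\tau_k=\rho^k,\quad \alpha_k=\tau_k^{a},\quad \zeta_k=\tau_k^{a^2},\quad h_k=\tau_k^{a^3},\quad t_k=-4\sum_{i\ge k}\tau_i,\quad z_k=-\sum_{i\ge k}\zeta_i .$$
Fix $\kappa\in(\rho,1)$ and a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\kappa,\kappa]$. Let
$$p(\mu)=\frac{\mu^2+\mu^4}{1-\mu^2+2\mu^4},\qquad\text{so that}\qquad 1-p(\mu)=\frac{(1-\mu^2)^2}{1-\mu^2+2\mu^4}.$$
The function $p$ has values in $[0,1]$ and bounded derivatives, and it tends to $\frac12$ at infinity. It has a nondegenerate minimum $0$ at $0$ and nondegenerate maxima $1$ at $\pm1$. Hence there is $\theta\in(0,1)$ such that
$$D:=1-p(\mu')+p(\mu)\le\theta\quad\Longrightarrow\quad |\mu|+\big||\mu'|-1\big|\le\min\{\tfrac14,\,C\sqrt D\}. \tag{3}$$

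From now on, $C$ and the constants in $O(\cdot)$ depend only on $r$ and the functions just fixed. Next we choose $\varepsilon>0$ small in terms of these constants. Last, we choose $k_0$ large in terms of $\varepsilon$ and $\delta$. In particular, $|t_{k_0}|\le\varepsilon$.

The state is $(t,v,w,x,z,y)\in\mathbb R^5\times\mathbb G$, and the initial point is $(t_{k_0},0,0,0,z_{k_0},0)$. Let $e_k$ run cyclically through $E_1,\dots,E_m$. Let $R_k$ be the right-invariant field on $\mathbb G$ with flow $y\mapsto(\beta e_k)\cdot y$. Define
$$\chi_k(t)=\chi\Big(\frac{t-t_k}{\tau_k}\Big),\qquad \widetilde\chi_k(t)=\chi\Big(\frac{t-t_k}{\tau_k}-2\Big),$$
$$Z_k=z-z_k-\zeta_k\,p(x/\alpha_k),\qquad \gamma_k=\psi\Big(\frac{w}{\tau_k}\Big)\,\psi\Big(\frac{Z_k}{\theta\zeta_k}\Big),$$
$$A_k=\alpha_k\partial_x+\zeta_k\,p'(x/\alpha_k)\,\partial_z+h_k\,\phi'(x/\alpha_k)\,\gamma_k\,R_k .$$
Note that $A_kZ_k=0$. The factor $\gamma_k$ is the switch mentioned in the introduction. The five fields are
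$$X_1=\partial_t+\sin^N\! w\;\partial_x+\sin^{N+1}\! w\;\partial_z,\qquad X_3=\partial_w,\qquad X_4=Y_1,\qquad X_5=Y_2,$$
$$\begin{aligned}X_2=\partial_v&+\sum_{k\ge k_0}\frac{\chi_k(t)A_k+\widetilde\chi_k(t)\,\alpha_k\partial_x}{\varepsilon\tau_k}\\&+\frac{\chi(t-1)\partial_w+\chi(t-2)\partial_x+\chi(t-3)\partial_z+\chi(t-4)\partial_v}{\varepsilon}.\end{aligned}$$

We call $[t_k,t_{k+1}]$ *stage $k$*. The $k$th summand of $X_2$ acts only in the first and third quarters of this interval.

The variables $(t,v,w,x,z)$ form a closed subsystem driven by $u_1,u_2,u_3$. We call its trajectories *base paths*. In the region $t\le1$ we have $\dot t=u_1$, $\dot v=u_2$ and $\dot w=u_3$, and all base components of the fields are bounded by $C$.

Left and right translations commute, so
$$y(s)=g(s)\cdot\eta(s). \tag{4}$$
Here $g$ is the $y$-component obtained with $u_4=u_5=0$, and $\dot\eta=u_4Y_1+u_5Y_2$ with $\eta(0)=0$. The final value of $g$ depends only on the base path, and we call it the *output* of that path. The base fields are bounded, so (4) also gives the global existence and boundedness assumed in Section 2.

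**Proof of Theorem 2(a).** The summands of $X_2$ act on disjoint intervals of $t$, which accumulate only at $0$. In the $k$th summand, the coefficients of $\partial_x$, $\partial_z$ and $R_k$ have $C^r$ norms at most $C/\varepsilon$ times
$$\tau_k^{\,a-1-r},\qquad \tau_k^{\,a^2-1-ar},\qquad \tau_k^{\,a^3-1-a^2r},$$
respectively. These exponents are positive, so the series converges in $C^r$ on compact sets.

Only $X_1$ has a $t$-component. Only $X_2$ has a $v$-component, and this component is at least $1$. Linear independence follows.

No nontrivial combination of $\sin^Nw$ and $\sin^{N+1}w$ is constant. By analyticity, the brackets $(\operatorname{ad}X_3)^lX_1$ with $l\ge1$ span $\partial_x$ and $\partial_z$ at every point. Thus the four analytic fields, which do not depend on $v$, are bracket-generating on each hyperplane $v=\text{const}$. The flow of $X_2$ crosses all these hyperplanes. Chow's theorem and the ball-box theorem [13], applied within the hyperplanes, give controllability and local Hölder continuity. $\square$

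### 4.2 Perfect paths

Let
$$Q=[5,6]\times[-1,1]^4,\qquad \mathcal B_0=[-h_{k_0},h_{k_0}]^m,\qquad \mathcal B=Q\times\mathcal B_0 .$$
Fix $q\in Q$, and denote its first coordinate by $t(q)$. The last term of $X_2$ makes errors in the base variables cheap to correct.

**Lemma 1** *Suppose a base path in $\{t\ge0\}$ of length $L\le7$ joins $(0,\xi)$ to $q$. Then for every $\xi'\in\mathbb R^4$, some base path in $\{t\ge0\}$ of length at most $L+C_1\varepsilon|\xi-\xi'|$ joins $(0,\xi')$ to $q$. The constant $C_1$ depends only on $r$.*

**Proof.** Use the same control from $(0,\xi')$, but pause when $t$ first equals $\frac32,\frac52,\frac72$ and $\frac92$. At these values the field $X_2$ is
$$\partial_v+\varepsilon^{-1}\partial_w,\qquad \partial_v+\varepsilon^{-1}\partial_x,\qquad \partial_v+\varepsilon^{-1}\partial_z,\qquad (1+\varepsilon^{-1})\partial_v .$$
During the pauses, move along $\pm X_2$ to remove the differences in $w,x,z,v$, in that order.

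Outside the pauses, the differences in $v$ and $w$ are constant. Those in $x$ and $z$ change by at most $C|\xi-\xi'|$ before the first pause, and do not change outside the pauses afterwards. Each pause therefore has length at most $C\varepsilon|\xi-\xi'|$. $\square$

In the region $t\le0$, a base path with $w\equiv0$ is determined by its initial point and its projection on the $(t,v)$-plane. A *perfect passage* of stage $k$ is a planar path made of two halves. The first runs from $t=t_k$ to $t=t_k+2\tau_k$, the second runs from there to $t=t_{k+1}$, and each stays between its two end values of $t$. We also require that the *weights*
$$\sigma_k=\frac1{\varepsilon\tau_k}\int\chi_k(t)\,dv,\qquad \widetilde\sigma_k=\frac1{\varepsilon\tau_k}\int\widetilde\chi_k(t)\,dv$$
satisfy $\sigma_k=-\widetilde\sigma_k\in\{-1,1\}$.

The *standard passage* is horizontal, except for vertical steps $+\varepsilon\tau_k$ and $-\varepsilon\tau_k$ at points where $\chi_k=1$ and $\widetilde\chi_k=1$, respectively. It is perfect, has length $(4+2\varepsilon)\tau_k$, and leaves $v$ unchanged.

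A *perfect path* is a base path of finite length from the initial point to $q$ that consists of perfect passages of all stages, with $w\equiv0$, followed by a path in $\{t\ge0\}$. Let $L^*=L^*(q)$ be the infimum of the lengths of perfect paths. Using standard passages, and applying Lemma 1 to the integral curve of $X_1$ that ends at $q$, we obtain
$$L^*\le t(q)+1\le7 . \tag{5}$$

**Lemma 2** *For every $y\in\mathcal B_0$ we have $\overline M(q,y)\le (L^*)^2$.*

**Proof.** By induction, a perfect path enters stage $k$ with $x=0$ and $z=z_k$. In the first half of the passage, $Z_k=0$ and $\gamma_k=1$, and $x$ moves to $\sigma_k\alpha_k$. Hence $z$ moves to $z_{k+1}$, and $g$ is multiplied on the left by $g_k=\sigma_kh_ke_k$. The second half returns $x$ to $0$. The output is therefore $\lim_k g_k\cdots g_{k_0}$.

Interchanging the controls of the two halves of a passage reverses $\sigma_k$. It changes neither the length nor the increment of $v$. So every sequence of signs is realized with length arbitrarily close to $L^*$.

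It remains to choose the signs. Put $y_k=y\cdot g_{k_0}^{-1}\cdots g_{k-1}^{-1}$, and suppose that $\|y_k\|_\infty\le\frac32h_k$, which is true for $k=k_0$. For $k\le i<k+m$, let $\sigma_i$ be the sign of the $e_i$-coordinate of $y_k$, with either sign if this coordinate is zero. Since $\frac34h_k\le h_i\le h_k$,
$$\|y_{k+m}\|_\infty\le h_k+Ch_k^2\le\tfrac98h_k=\tfrac32h_{k+m}.$$
By induction $y_k\to0$, and the output is $y$. $\square$

## 5 Shortest Paths

In Sections 5.1 and 5.2 we fix a base path from the initial point to $q$, of length $L\le L^*$.

### 5.1 A length estimate

Let $s_i$ and $s_i'$ be the first times at which $t=t_i$ and $t=t_i+2\tau_i$. Let $s^*$ be the last time at which $t=0$. We have $t<1$ on $[0,s^*]$, for otherwise $L\ge t(q)+2$, contrary to (5). Put
$$\Lambda_j=\text{the length of the path on }[s_j,s^*],\qquad \omega_j=\max_{[0,s_j]}|w| .$$
Then $\Lambda_j\ge|t_j|\ge\tau_j$.

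We need two definitions.

- Stage $k$ is *active* if at some time $t\in[t_k,t_k+\tau_k]$, $|x|\le\alpha_k$ and $\gamma_k\ne0$. Inactive stages contribute nothing to the output. Stage $k_0$ is active at time $0$.
- The path has a *setback at level $i$* if there are times $s<s'$ with $t(s')\in[t_i,t_{i+1})$ and $t(s)\ge t(s')+\tau_i$. In that case $\Lambda_i\ge|t_i|+2\tau_i$.

Suppose there is no setback at any level below $j$. Then for $i\le j$, the path meets no summand of index less than $i$ after time $s_i$, and the only term of the series that acts on $[s_i,s_i']$ is the one containing $\chi_i$. For $i<j$, the only one that acts on $[s_i',s_{i+1}]$ is the one containing $\widetilde\chi_i$. Write
$$\mu_i=\frac{x(s_i)}{\alpha_i},\qquad \mu_i'=\frac{x(s_i')}{\alpha_i},\qquad D_i=1-p(\mu_i')+p(\mu_i)\ge0 .$$
On $[s_i,s_i']$ the quantity $Z_i$ changes only through $X_1$, at a rate at most $C|w|^N|u_1|$. The same is true of $z$ on $[s_i',s_{i+1}]$. Summing these changes gives
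$$z(s_j)-z_j=-\sum_{i<j}\zeta_iD_i+O(\omega_j^N). \tag{6}$$
In the same way, for $i\le j$ and $s\in[s_i,s_i']$,
$$Z_i(s)=-S_i+O\Big(\max_{[0,s]}|w|^N\Big),\qquad S_i:=\sum_{l<i}\zeta_lD_l+\zeta_i\,p(\mu_i). \tag{7}$$
The numbers $S_i$ are nonnegative and nondecreasing, because $D_i\ge p(\mu_i)$.

**Lemma 3** *If stage $k$ is active, then there is no setback at any level $j\le k$. Moreover, for $k_0\le j\le k$,*
$$(L^*-L)+\omega_j^2+(\Lambda_j-|t_j|)\le C\sqrt\varepsilon\,\tau_j . \tag{8}$$

**Proof.** For small $\varepsilon$, inequality (8) excludes a setback at level $j$. By induction, it is enough to prove (8) when there is no setback below level $j$. Write $\Lambda=\Lambda_j$ and $\omega=\omega_j$. We shall turn the given path into a perfect one and compare the lengths.

*Step 1: a bound on the $D_i$.* Stage $k$ is active at some time in $[s_j,s^*]$. At that time $|w|\le\tau_j$, $|x|\le\alpha_j$ and $|z|\le C\zeta_j$. Hence
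$$|w|+|x|+|z|\le C\Lambda\qquad\text{on }[s_j,s^*]. \tag{9}$$
On this interval $z$ varies by at most $C\big(\zeta_j/(\varepsilon\tau_j)+\Lambda^N\big)\Lambda$. Since $\tau_j\le\Lambda\le7$, this is at most $C\Lambda^{a^2}/\varepsilon$. By (6),
$$\sum_{i<j}\zeta_iD_i\le\Delta:=C\big(\Lambda^{a^2}/\varepsilon+\omega^N\big). \tag{10}$$
We take $C\ge1$ here, so that $\Delta\ge\zeta_j$ and $\Delta\ge\omega^N$.

*Step 2: removing $u_3$.* Let $L_1$ be the length of the path on $[0,s_j]$. For $i<j$, let $\lambda_i\ge4\tau_i$ be the length of its planar projection on $[s_i,s_{i+1}]$. Minkowski's inequality gives $L_1^2\ge(\sum\lambda_i)^2+\omega^2$, and so
$$\sum_{i<j}\lambda_i\le L_1-\omega^2/14 . \tag{11}$$

*Step 3: making the early passages perfect.* We replace each of these planar pieces by a perfect passage. The *price* of a replacement is the increase in length, plus $C_1\varepsilon$ times the absolute change in the increment of $v$. We claim that for each $i<j$ some replacement has price at most
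$$C\varepsilon\tau_i\min\big\{1,\sqrt{\Delta/\zeta_i}\big\}. \tag{12}$$

If $\Delta>\theta\zeta_i/2$, use the standard passage. Its price is at most
$$(4+2\varepsilon)\tau_i-(1-C_1\varepsilon)\lambda_i\le C\varepsilon\tau_i ,$$
which gives (12).

If $\Delta\le\theta\zeta_i/2$, then $\zeta_{i+1}\ge\frac34\zeta_i>\Delta\ge\zeta_j$, so $i+1<j$. By (10), both $D_i$ and $D_{i+1}$ are at most $2\Delta/\zeta_i\le\theta$. The equation for $x$ shows that the weights of the planar piece are
$$\sigma_i=\mu_i'-\mu_i+O(\omega^N/\alpha_i),\qquad \widetilde\sigma_i=\rho^a\mu_{i+1}-\mu_i'+O(\omega^N/\alpha_i). \tag{13}$$
By (3), this pair is within $C\sqrt{\Delta/\zeta_i}$ of $(1,-1)$ or of $(-1,1)$.

Replace $t$ by $\max\{t,t_i\}$ on $[s_i,s_i']$, and by $\max\{t,t_i+2\tau_i\}$ on $[s_i',s_{i+1}]$. This preserves the weights and the increment of $v$, and does not increase the length. Then correct the weights by inserting vertical steps where $\chi_i=1$ and where $\widetilde\chi_i=1$. These steps have length at most $C\varepsilon\tau_i\sqrt{\Delta/\zeta_i}$, which proves (12).

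Since $\zeta_i=\tau_i^{a^2}$ and $a^2>2$, summing (12) amounts to summing two geometric series. The total price is at most
$$C\varepsilon\,\Delta^{1/a^2}\le C\sqrt\varepsilon\,\Lambda+C\varepsilon\,\omega^2 , \tag{14}$$
where we used $N\ge2a^2$ and $\omega\le7$.

*Step 4: completing the path.* Cross the stages $i\ge j$ by standard passages, of total length at most $(1+\varepsilon)|t_j|$. The new path arrives at $t=0$ with $w=x=z=0$. By (9), its position differs from that of the original path at time $s^*$ by at most $C\Lambda$, plus the changes in $v$ made in Step 3. Those changes are already included in the prices.

After $s^*$ the original path lies in $\{t\ge0\}$ and has length $L-L_1-\Lambda$. Apply Lemma 1 to this part. The result is a perfect path, so (11) and (14) yield
$$L^*\le L-\omega^2/14-(\Lambda-|t_j|)+C\sqrt\varepsilon\,\Lambda+C\varepsilon\,\omega^2 .$$
For small $\varepsilon$ it follows that
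$$(L^*-L)+\omega^2/20+(\Lambda-|t_j|)\le C\sqrt\varepsilon\,\Lambda .$$
All three terms on the left are nonnegative. Hence $\Lambda\le2|t_j|\le C\tau_j$, and (8) follows. $\square$

### 5.2 The possible outputs

Let $T_k\subset\mathbb G$ be the union of the arcs
$$\big\{(\beta e_k)\cdot(\sigma_{k-1}h_{k-1}e_{k-1})\cdots(\sigma_{k_0}h_{k_0}e_{k_0})\;:\;|\beta|\le1\big\},\qquad \sigma_i\in\{-1,1\}.$$
There are at most $2^k$ arcs, and they lie in a bounded set independent of $k$ and $k_0$.

**Lemma 4** *If stage $k$ is active, then*
$$\max_{[0,s^*]}|w|\le C\varepsilon^{1/4}\sqrt{\tau_k},\qquad S_k\le(\theta+C\varepsilon)\zeta_k . \tag{15}$$
*If $k$ is the largest index of an active stage, then the output lies in $T_k\cdot B(\sqrt{\tau_k})$.*

**Proof.** Let $j\le k$. By Minkowski's inequality and (8), the variation of $w$ on $[s_j,s^*]$ is at most
$$(\Lambda_j^2-t_j^2)^{1/2}\le C\varepsilon^{1/4}\tau_j . \tag{16}$$
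Together with the bound on $\omega_k$ in (8), this gives the first part of (15).

Thus $|w|^N\le C\varepsilon\tau_k^m\le C\varepsilon\zeta_k$ on $[0,s^*]$. There is no setback at level $k$, so stage $k$ is active at a time in $[s_k,s_k']$. At that time $|Z_k|\le\theta\zeta_k$. The second part of (15) now follows from (7).

Take $i<k$. On $[s_i,s_i']$, relations (7), (15) and (16) give
$$|Z_i|\le(\theta+C\varepsilon)\zeta_k\le\kappa\theta\zeta_i,\qquad |w|\le\tau_k+C\varepsilon^{1/4}\tau_i\le\kappa\tau_i .$$
So $\gamma_i=1$ throughout this interval. Moreover, $\zeta_iD_i\le S_k\le\theta\zeta_i$. By (3), $\phi(\mu_i)=0$ and $\phi(\mu_i')=\pm1$.

Each stage $i\le k$ multiplies $g$ on the left by $\beta_ih_ie_i$, where
$$\beta_i=\frac1{\varepsilon\tau_i}\int_{s_i}^{s_i'}\chi_i(t)\,\phi'(x/\alpha_i)\,\gamma_i\,u_2\,ds .$$
For $i<k$, the equation for $x$ shows that
$$\beta_i=\phi(\mu_i')-\phi(\mu_i)+O(\tau_k^m/\alpha_i)=\pm1+O(\tau_k^m/\alpha_i).$$
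For $i=k$, we have $|\beta_k|h_k\le Ch_k\Lambda_k/(\varepsilon\tau_k)\le Ch_k/\varepsilon\le1$.

Suppose no later stage is active. Since $\sum h_i/\alpha_i\le C$, the output is within Euclidean distance $C\tau_k^m$ of $T_k$. By (2), it lies in $T_k\cdot B(C\tau_k)\subset T_k\cdot B(\sqrt{\tau_k})$. $\square$

The next lemma is the reason for taking $m$ large. Define the open sets $U_k$ and the compact set $K$ by
$$U_k=T_k\cdot B(5\sqrt{\tau_k}),\qquad K=\mathcal B_0\setminus\bigcup_{k\ge k_0}U_k .$$
These sets do not depend on $q$.

**Lemma 5** *If $k_0$ is large, then $\operatorname{vol}K\ge(1-\delta)\operatorname{vol}\mathcal B_0$.*

**Proof.** By (2), each arc of $T_k$ is covered by $C\tau_k^{-(m-1)/2}$ left translates of $B(\sqrt{\tau_k})$. The corresponding translates of $B(6\sqrt{\tau_k})$ cover $U_k$. Hence
$$\operatorname{vol}U_k\le C\,2^k\,\tau_k^{\frac12+\frac{(m-1)(m-2)}4}=C\,2^k\,\tau_k^{\,4a^3m+1},$$
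where the equality uses $m=16a^3+3$. Also $2^k\le(4/3)^{3k}=\tau_k^{-3a^3m}$. Therefore
$$\sum_{k\ge k_0}\operatorname{vol}U_k\le C\,\tau_{k_0}^{\,a^3m+1}=C\,\tau_{k_0}h_{k_0}^m\le C\,\tau_{k_0}\operatorname{vol}\mathcal B_0 .\qquad\square$$

### 5.3 Proof of Theorem 2(b) and (c)

Put $\mathcal S=Q\times K$. By Lemma 5, it has the required volume. Fix $b=(q,y)\in\mathcal S$ and any optimal control $u$. Let $L$ be the length of its base path, and let $\ell$ be the length of the curve $\eta$ in (4). Minkowski's inequality and Lemma 2 give
$$L^2+\ell^2\le\overline M(b)\le(L^*)^2 . \tag{17}$$

*Infinitely many stages are active.* Suppose instead that $k$ is the largest index of an active stage. By (8), $L^*-L\le\tau_k$. Then (5) and (17) give $\ell^2\le14\tau_k$. By Lemma 4 and (4),
$$y\in T_k\cdot B(\sqrt{\tau_k})\cdot B(4\sqrt{\tau_k})\subset U_k .$$
This contradicts $y\in K$.

So (8) holds for every $j$, and (15) holds for infinitely many $k$. Letting these indices tend to infinity, we find that $L=L^*$, $\ell=0$, $w\equiv0$ on $[0,s^*]$, and $D_i=0$ for all $i$. By (3) and (13), the planar projection on each interval $[s_k,s_{k+1}]$ has weights $(1,-1)$ or $(-1,1)$. Its length $\lambda_k$ is at most $\Lambda_k\le C\tau_k$.

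*Each passage is bent.* Let $\lambda_k'$ be the length of the chord of this planar piece. We claim that there is $c_0>0$ such that
$$\lambda_k-\lambda_k'\ge c_0\tau_k\qquad\text{for all large }k. \tag{18}$$

Suppose not. Translate the pieces to start at the origin, dilate them by $1/\tau_k$, and parametrize them on $[0,1]$ with constant speed. They are uniformly Lipschitz, and along some subsequence the difference between length and chord tends to zero. A further subsequence converges uniformly, with derivatives converging weakly, to a straight segment from $t=0$ to $t=4$. On such a segment,
$$\int\chi(t)\,dv=\int\chi(t-2)\,dv .$$
But these integrals pass to the limit, so one equals $\varepsilon$ and the other equals $-\varepsilon$. This contradiction proves (18).

*Proof of (c).* The control has constant nonzero norm. Hence $s_k\to s^*$ and $s_{k+1}-s_k\le C\tau_k$. If $u$ were continuous at $s^*$, we would have $\lambda_k-\lambda_k'=o(\tau_k)$, contrary to (18). So $u$ is not normal.

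*Proof of (b).* Replace the $k$th planar piece by its chord, keep the rest of the control, and reparametrize with constant speed. Call the resulting control $u^k$. By (18), and because $L^*\ge5$,
$$f_0(u^k)\le\overline M(b)-c_0\tau_k .$$

To compare the endpoints, use the parametrization of the original trajectory. The two trajectories agree up to time $s_k$, and their components $t,v,w$ agree again after $s_{k+1}$. On $[s_k,s^*]$ both have $w=0$ and length at most $C\tau_k$, and both meet only summands of index at least $k$. Thus on this interval their components $x,z,y$ move by at most $C\alpha_k/\varepsilon$. After $s^*$ the differences in these components remain constant. It follows that
$$f^+(u^k)\le C\tau_k^{a}/\varepsilon .$$

Consequently, for all large $k$,
$$\overline M(b)-H_b(d)\ge c_0\tau_k-Cd\,\tau_k^{a}/\varepsilon .$$
For large $d$, take the first $k$ with $Cd\,\tau_k^{a-1}\le c_0\varepsilon/2$. Since $a-1=r+1$, this gives $\overline M(b)-H_b(d)\ge c\,d^{-1/(r+1)}$ for some $c>0$.

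Finally, if $\nu\ge1/r$, then $a\nu>1$ and $f^+(u^k)^\nu=o(\tau_k)$. So the penalty term $(f^+)^\nu$ is not exact for any $d$. $\square$

**Remark 1** The two requirements on the dimension and on the smoothness pull in opposite directions. The switch is of class $C^r$ because $h_k$ is a high power of $\tau_k$, and Lemma 5 then needs a group whose step grows with that power. For the switch to be $C^\infty$, the numbers $h_k$ would have to be smaller than every power of $\tau_k$. Brackets of bounded order would then replace the late stages at a lower cost. This is why the construction does not reach the $C^\infty$ case.

## 6 Conclusion

Finite termination of a penalty method requires a finite penalty threshold. In minimum-energy control with one terminal constraint, the threshold is finite for almost every reachable target. We have shown that with more constraints it can be infinite on a set of targets of positive measure. This occurs for a $C^\infty$ system with drift and without the bracket condition. For every finite $r$, in a dimension depending on $r$, it also occurs for a driftless bracket-generating system of class $C^r$.

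In the second case all optimal controls for these targets are strictly abnormal. A proof of the minimizing Sard conjecture therefore cannot rely only on the bracket condition and a number of derivatives that is independent of the dimension. We have not determined whether a $C^\infty$ bracket-generating example exists.
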